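# The Optimal Competitive Ratio of Smoothed Adversarial Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner on a budget must decide how much to spend before knowing what an adversary will offer later. For linear contextual bandits with knapsacks (LinCBwK) with adversarial contexts under Gaussian perturbation, Sivakumar et al. (2022) obtained a competitive ratio of $O(d\log T)$ and gave no lower bound. We determine the optimal ratio up to a constant factor, simultaneously in the horizon $T$, the perturbation size $\sigma$, and the number $s$ of features that consume resources. The result is for nonnegative features and parameters, truncated Gaussian perturbations, and $\mathrm{poly}(1/\sigma)$ arms and resources. For constant $s$ and small perturbations, the ratio is $\Theta\big((\log T)^{s/(s+1)}+\log(1/\sigma)\big)$. In high dimension without sparsity, it is $\Theta\big(\log T/\log\log T+\sqrt{\log T\log(1/\sigma)}\big)$. Thus $\log T$ is the right order only when $\sigma$ is polynomially small in $T$. The upper bound holds against adaptive adversaries under bandit feedback. The lower bound holds against oblivious adversaries, even when the parameters are known.

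## 1. Introduction

In a contextual bandit problem, a learner repeatedly sees a feature vector for each of $K$ arms, plays one arm, and observes only that arm's outcome. In bandits with knapsacks (BwK), a play also uses up limited resources (Badanidiyuru et al., 2013; Agrawal & Devanur, 2016). Against an adversary, the learner cannot tell whether better opportunities are still to come, and it must give up a factor of order $\log T$ in reward (Immorlica et al., 2019).

Smoothed analysis (Spielman & Teng, 2004) asks which worst-case obstacles survive a small random perturbation of the input. For linear contextual bandits without budgets, perturbation largely removes the need to explore (Kannan et al., 2018). We ask how much it helps a learner to plan its spending.

**Smoothed LinCBwK.** Sivakumar et al. (2022) introduced the setting for this question. An adaptive adversary picks base contexts in $\mathbb R^m$, and nature adds Gaussian noise of variance $\sigma^2$, by default $1/m$. The reward and the consumption of $d$ resources have means linear in the perturbed context. Their analysis uses the perturbation only to estimate parameters, and their ratio $O(d\log T)$ is the one that Immorlica et al. (2019) obtained without perturbation.

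**Optimal Competitive Ratio.** Suppose consumption depends on $s$ of the features, and $d,K\le\sigma^{-O(1)}$. In the model of Section 2, we prove that the optimal ratio has order

$$\Psi_s(H,\ell):=\max_{1\le k\le s}\Big(\frac Hk\Big)^{\frac k{k+1}}+\min\big\{s\ell,\sqrt{H\ell}\big\},\tag{1}$$

where $k$ ranges over integers and

$$H=\min\{\ln T,\ \sigma^{-2}\},\qquad \ell=\min\{\ln T,\ \ln(1/\sigma)\}.\tag{2}$$

Table 1 lists the main cases. The ratio is $o(\log T)$ whenever $\sigma=T^{-o(1)}$. Sparsity, which affects only the additive term in Sivakumar et al. (2022), sets the exponent of the ratio.

*Table 1.* Competitive ratios. The first two rows compare with the best fixed distribution over arms, and the others with the best dynamic policy. "Small $\sigma$" means $1/T\le\sigma\le(\ln T)^{-1/2}$.

| Setting | Competitive ratio |
|---|---|
| Adversarial BwK (Immorlica et al., 2019) | $O(d\log T)$, $\Omega(\log T)$ |
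| Adversarial BwK (Kesselheim & Singla, 2020) | $O(\log d\log T)$ |
| Smoothed LinCBwK (Sivakumar et al., 2022) | $O(d\log T)$ |
| Small $\sigma$, constant $s$ (this paper) | $\Theta\big((\log T)^{s/(s+1)}+\log\frac1\sigma\big)$ |
| Small $\sigma$, $s\ge\sqrt{\ln T}$ (this paper) | $\Theta\Big(\frac{\log T}{\log\log T}+\sqrt{\log T\log\frac1\sigma}\Big)$ |
| $\sigma^2=1/m$, $T\ge e^m$, constant $s$ (this paper) | $\Theta(m^{s/(s+1)})$ |
| $\sigma^2=1/m$, $T\ge e^m$, no sparsity (this paper) | $\Theta(m/\log m)$ |

**Comparison with Prior Work.** Geometrically increasing prices give logarithmic ratios for online packing (Awerbuch et al., 1993; Buchbinder & Naor, 2009). With adversarial contexts, Sarkar & Sinha (2026) obtain sublinear regret while overspending by a factor $O(\log T)$. We take the doubling epochs from Immorlica et al. (2019) and Sivakumar et al. (2022). The warm start, and the pairing of optimism with exponential weights, follow Agrawal & Devanur (2016). The new parts are a price that descends within each epoch and two-sided bounds on how the available reward responds to price.

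Our first lower bound uses an idea of Balseiro et al. (2023), who obtain hardness from a power-law reward and an unknown horizon. We show that linear models with smoothed contexts produce such power laws, with exponent $k/(k+1)$. Smoothed competitive ratios have also been studied for scheduling (Becchetti et al., 2006) and metric problems (Coester & Umenberger, 2025).

**Notations.** We write $y_+=\max\{y,0\}$, and $\mathbf e_i$ for the $i$-th basis vector. Inequalities between vectors are coordinatewise. Powers of two may have negative exponents. All proofs are in the appendices.

## 2. Smoothed LinCBwK

There are $T\ge2$ rounds, $K\le T$ arms, and $d\le T$ resources, each with budget $B\le T$. The dimension is $m\ge2$, and $0<\sigma\le\min\{1/2,m^{-1/2}\}$.

**Contexts.** Sivakumar et al. (2022) assume Gaussian contexts, linear means and nonnegative outcomes. These cannot all hold exactly, because a nonzero linear function of a Gaussian takes negative values. We keep linearity and nonnegativity by truncating the perturbation and using nonnegative parameters.

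Let $f_\nu$ be the density of $\mathcal N(\nu,\sigma^2)$ conditioned on $[0,1]$. Let $\mathcal D_{\boldsymbol\nu}$ be the product distribution with marginals $f_{\nu_i}$. In round $t$ the adversary, knowing the history, picks base contexts $\boldsymbol\nu_t(a)\ge\mathbf 0$ with $\|\boldsymbol\nu_t(a)\|_2\le1$. The learner sees independent draws $\mathbf x_t(a)\sim\mathcal D_{\boldsymbol\nu_t(a)}$, $a\in[K]$.

**Outcomes.** Playing an arm with context $\mathbf x$ yields a reward in $[0,1]$ and a consumption vector $\mathbf v_t\in[0,1]^d$, with conditional means $\boldsymbol\mu^\top\mathbf x$ and $W^\top\mathbf x$. A no-op arm has context $\mathbf 0$. Total consumption of each resource must not exceed $B$.

The vector $\boldsymbol\mu$ and the columns of $W$ are unknown, nonnegative, and have $\ell_1$ norms in $[\sigma,1]$. This includes nonnegative Euclidean unit vectors divided by $\sqrt m$. The sparsity level is an integer $1\le s\le m-1$. Either $W$ has at most $s$ nonzero rows, or $s=m-1$ and no sparsity is assumed. The learner knows $s$ and $\sigma$.

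**Lemma 1.** *For every $\nu\in[0,1]$ and every base context $\boldsymbol\nu$:*

*(a) $f_\nu(x)\le\sigma^{-1}e^{-(x-\nu)^2/2\sigma^2}$ and $|(\ln f_\nu)'|\le\sigma^{-2}$ on $[0,1]$.*

*(b) $\mathcal D_{\boldsymbol\nu}\ge e^{-2/\sigma^2}\mathcal D_{\mathbf 0}$ as measures, and $f_\nu$ stochastically dominates $f_0$.*

*(c) If $\mathbf u\ge\mathbf 0$ and $\mathbf x\sim\mathcal D_{\boldsymbol\nu}$, then $\Pr[\mathbf u^\top\mathbf x\ge\sigma\|\mathbf u\|_1/8]\ge1/2$.*

**Benchmark.** As in Sivakumar et al. (2022), we compare $\mathrm{REW}=\sum_t\boldsymbol\mu^\top\mathbf x_t(a_t)$ with the best dynamic policy for the realized contexts:

$$\mathrm{OPT}=\max\Big\{\sum_{t,a}\pi_t(a)\boldsymbol\mu^\top\mathbf x_t(a)\ :\ \pi_t\ge0,\ \sum_a\pi_t(a)\le1,\ \sum_{t,a}\pi_t(a)W^\top\mathbf x_t(a)\le B\mathbf 1\Big\}.$$

## 3. Descending Price Algorithm

### 3.1. The `DescendLinCBwK` Algorithm

To cover all $d$ and $K$, put $\Lambda=dK/\sigma$ and

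$$H_+=\min\{\ln T,\sigma^{-2}+\ln\Lambda\},\quad \ell_+=\min\{\ln T,\ln\Lambda\},\quad\Psi=\Psi_s(H_+,\ell_+).$$

Then $\ell_+\le\Psi\le2H_+$. The target ratio is $\alpha=C_0\Psi$ for a large absolute constant $C_0$. Let $P$ be the smallest power of two that is at least $10^4\alpha dK/\sigma^3$, and set

$$\Delta=5m\sqrt T\ln T,\quad M=e^{2/\sigma^2},\quad T_0=\Big\lfloor\frac{\sigma^2B}{1000}\Big\rfloor,\quad B_0=\frac{BT_0}T,\quad\Gamma_k=\max\Big\{1,\frac{\alpha^{1/k}}{10^4}\Big\}.$$

**Dual Update.** Let $U_{t,j}$ be the consumption of resource $j$ before round $t$, and let $\epsilon=\alpha/(10B)$. Let $\mathbf p_t$ be the probability vector with $p_{t,j}\propto e^{\epsilon U_{t,j}}$, and let $\boldsymbol\theta_t=\mathbf p_t+\mathbf 1/d$. The mean reward and the weighted cost of a context are

$$r(\mathbf x)=\boldsymbol\mu^\top\mathbf x,\qquad c_t(\mathbf x)=\boldsymbol\theta_t^\top W^\top\mathbf x\in[0,2].$$

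**Estimation.** Let $V_t=I+\sum_{\tau<t}\mathbf x_\tau(a_\tau)\mathbf x_\tau(a_\tau)^\top$. Predict the reward and each consumption by ridge regression with this matrix, and clip the predictions to $[0,1]$. Let $\hat r_t$ be the reward prediction and $\hat c_t$ the $\boldsymbol\theta_t$-weighted sum of the consumption predictions. Define the width $b_t(\mathbf x)=\min\{1,3\sqrt{m\ln T}\,\|\mathbf x\|_{V_t^{-1}}\}$ and the optimistic values

$$\tilde r_t=\min\{1,\hat r_t+b_t\},\qquad\tilde c_t=(\hat c_t-2b_t)\,\mathbb 1\{\hat c_t\ge6b_t\}.$$

The true and optimistic *surplus* of round $t$ at price $z$ are

$$Y_t(z)=\max_a\big(r-zc_t\big)_+(\mathbf x_t(a)),\qquad\tilde Y_t(z)=\max_a\big(\tilde r_t-z\tilde c_t\big)_+(\mathbf x_t(a)).$$

**Arm Selection.** An epoch has a *base price* $z$ and a reward quota $Q=zB/\alpha$. It begins by charging $\Gamma_1z$, and lowers the charge whenever too much surplus at price $z$ has gone by. The epoch *completes* if it meets its quota.

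**Algorithm 1** `Epoch`$(z)$

1. Set $R=0$, $G=0$ and stage $k=1$.
2. While $R<zB/\alpha$ and rounds remain:
   - Find the arm that maximizes $\tilde r_t-\Gamma_kz\,\tilde c_t$.
   - If the maximum is positive, play this arm and add its $\tilde r_t$ to $R$. Otherwise play the no-op arm.
   - Add $\tilde Y_t(z)$ to $G$.
   - If $\Gamma_k>1$ and $G\ge2^{-k}zB$, increase $k$ by one and reset $G=0$.

**Algorithm 2** `DescendLinCBwK`

1. For $T_0$ rounds, play an arm of largest width.
2. Let $\hat z$ be the largest power of two $z\ge2$ that passes the test $\sum_{t\le T_0}\tilde Y_t(z)>MzB_0$. If none passes, let $\hat z=1$.
3. Let $z_0$ be the smallest power of two that is at least $\max\{\hat z/P,\ \sigma^2/1000,\ \alpha\Delta/B\}$.
4. Run `Epoch`$(z_0)$, `Epoch`$(2z_0)$, `Epoch`$(4z_0)$, and so on while rounds remain.

*Safety rule:* once some consumption exceeds $B-1$, play only the no-op arm.

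### 3.2. Primal-Dual Perspective

Each epoch sees at most $2zB$ surplus at its base price. By weak duality, OPT is then at most a constant times $B$ times the final base price, so the ratio $O(\alpha)$ is built into the quotas. The difficulty is to show that the budget lasts. An epoch that charges only its base price may spend $B/\alpha$, and there may be $\log T$ epochs. Smoothing lets most epochs charge more.

Let $w_i=\max_jW_{ij}$, and order the features so that $w_1\ge\dots\ge w_m$. Let $\bar Y_t(z)$ be the expectation of $Y_t(z)$ given the history and the base contexts of round $t$. We compare it with the nonincreasing function

$$h(z)=\mathbb E_{\mathbf x\sim\mathcal D_{\mathbf 0}}\big(\boldsymbol\mu^\top\mathbf x-z\mathbf w^\top\mathbf x\big)_+ .$$

**Lemma 2.** *For all $t$ and $z>0$,*
$$\frac{h(2z)}M\le\bar Y_t(z)\le\frac{16K}\sigma\,h\Big(\frac{\sigma z}{8d}\Big).$$

Define $\rho_k=\sum_{i>k}\mu_i$ and $\zeta_k=\max_{i\le k}\rho_{i-1}/w_i$, with $\zeta_k=\infty$ if $w_k=0$ or $k=m+1$. Put

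$$k(z)=\#\{k\ge1:P\zeta_k\le z\}.$$

At price $z$, the first $k(z)$ features are so expensive that a profitable context must have all of them near zero. Call $z$ *regular* if $k(z)\ge1$ and $Pz\le\zeta_{k(z)+1}$. At a regular price, the remaining features are almost free.

**Lemma 3.** *(a) For every $z>0$, we have $h(2z)\le(2/3)^{k(z)}h(z)$.*

*(b) If $z$ is regular and $1\le\Gamma\le\alpha$, then $\bar Y_t(z/4)\le(400\Gamma)^{k(z)}\,\bar Y_t(\Gamma z)$ for all $t$.*

These two bounds explain (1). By (b), a learner that wants only a $1/\alpha$ share of the surplus can charge about $\alpha^{1/k}$ times the base price. The epoch then costs about $B\alpha^{-1-1/k}$. By (a), there are only about $H/k$ such epochs. Their total cost is $B$ when $\alpha=(H/k)^{k/(k+1)}$. The second term of (1) counts the irregular epochs. The algorithm never needs to know $k(z)$, because stage $k$ tries the charge appropriate to $k$.

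### 3.3. Main Result: Reward from `DescendLinCBwK`

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following holds. Assume $B\ge C_1m\sqrt T\ln^2T$. If $\sigma^{-2}<\ln T$, assume also $B\ge C_1T^{2/3}\ln^2T$. Then Algorithm 2 never exceeds the budget, and against any adaptive adversary, with probability at least $1-1/T$,*

$$\mathrm{REW}\ge\frac{\mathrm{OPT}}{26C_0\,\Psi_s(H_+,\ell_+)}-10m\sqrt T\ln T.$$

For larger budgets, the same ratio is attainable without favoring uncertain arms. The *greedy variant* plays arm 1 throughout the warm start and then freezes the regression estimates. It uses these estimates in Steps 2–4, with one common width $\bar b=15m\sqrt{\ln T}/(\sigma\sqrt{T_0})$ for all arms and with $\Delta=T\bar b$.

**Corollary 1.** *There is an absolute constant $C_2$ such that, if $B\ge C_2\sigma^{-4}T^{2/3}\ln T$, the greedy variant satisfies $\mathrm{REW}\ge\mathrm{OPT}/(52\alpha)$ with probability at least $1-2/T$.*

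## 4. Lower Bounds for Smoothed Adversarial LinCBwK

### 4.1. Hard Instances

The instances have known parameters and one resource, whose column $\mathbf w$ is repeated if $d>1$. Outcomes equal their means $r=\boldsymbol\mu^\top\mathbf x$ and $c=\mathbf w^\top\mathbf x$. An arm with base context $\mathbf e_1$ is called *idle*. The adversary takes arm 1 through phases of increasing value and may stop after any of them.

**Lemma 4.** *Let $B\ge32$, $\Gamma\ge1$, and $z_j=2^{j-1}z_1$ with $z_1\ge1$. Take base contexts $\boldsymbol\nu_j$ and lengths $T_j$, $j\in[n]$, with $\sum_jT_j\le T$. Write $\Pr_j$ for probability under $\mathcal D_{\boldsymbol\nu_j}$. Suppose that*

*(i) $KT\,\Pr_{\rm idle}[c<1/z_1]\le z_1B$;*

*(ii) $T_j\Pr_j[r\ge1/2,\ c\le5/z_j]\ge z_jB/4$ for all $j$;*

*(iii) $T_j\Pr_j[c<1/(\Gamma z_j)]\le2\Gamma z_jB/n$ for all $j$.*

*If an algorithm has $\mathbb E\,\mathrm{REW}\ge\mathbb E\,\mathrm{OPT}/\alpha'-B$ against all oblivious adversaries, then $\alpha'\ge n/(384\Gamma)$.*

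We apply the lemma twice. For the first term of (1), $k$ features have equal weights and only the phase lengths change. For the second, the weights decay geometrically, and the adversary lowers the features one after another.

### 4.2. Competitive Ratio

**Theorem 2.** *Assume $32\le B\le T^{0.9}$ and $K\le e^{1/(10\sigma^2)}$. Suppose a possibly randomized algorithm satisfies $\mathbb E\,\mathrm{REW}\ge\mathbb E\,\mathrm{OPT}/\alpha'-B$ on all instances, where $\alpha'\ge1$. Then $\alpha'=\Omega(\Psi_s(H,\ell))$. This holds even if the algorithm knows $\boldsymbol\mu,W$ and the adversary is oblivious.*

If $dK\le\sigma^{-O(1)}$, then $H_+=\Theta(H)$ and $\ell_+=\Theta(\ell)$. The condition on $K$ also holds, unless $\sigma$ is bounded below, in which case $\Psi=O(1)$. Hence the two theorems match.

**Corollary 2.** *Let $dK\le\sigma^{-O(1)}$, and let $B\le T^{0.9}$ satisfy the conditions of Theorem 1. Allow any additive loss between $11m\sqrt T\ln T$ and $B$ in expected reward. Then the optimal competitive ratio is $\Theta(\Psi_s(H,\ell))$. In particular:*

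- *For constant $s$, it is $\Theta(H^{s/(s+1)}+\ell)$.*
- *For $s\ge\sqrt H$, it is $\Theta(H/\ln H+\sqrt{H\ell})$.*
- *For every $s$, it is $\Theta(\log T)$ if and only if $\sigma\le T^{-\Omega(1)}$.*

## 5. Conclusion

Perturbing the contexts makes budget planning easier as well as estimation, and formula (1) gives the size of the gain. A fractional power of $\log T$ appears because a smoothed adversary cannot offer cheap contexts without also offering a predictable share of cheaper ones.

The result is specific to truncated perturbations and nonnegative parameters. Other ways of enforcing nonnegativity, such as clipping, create atoms at zero cost and may have a different ratio. We have not determined the ratio when $d$ or $K$ is superpolynomial in $1/\sigma$, or the smallest budget at which (1) is attainable.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

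Agrawal, S. and Devanur, N. Linear contextual bandits with knapsacks. *NeurIPS*, 2016.

Awerbuch, B., Azar, Y., and Plotkin, S. Throughput-competitive on-line routing. *FOCS*, 1993.

Badanidiyuru, A., Kleinberg, R., and Slivkins, A. Bandits with knapsacks. *FOCS*, 2013.

Balseiro, S., Kroer, C., and Kumar, R. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2023.

Becchetti, L., Leonardi, S., Marchetti-Spaccamela, A., Schäfer, G., and Vredeveld, T. Average-case and smoothed competitive analysis of the multilevel feedback algorithm. *Mathematics of Operations Research*, 2006.

Buchbinder, N. and Naor, J. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

Coester, C. and Umenberger, J. Smoothed analysis of online metric problems. arXiv:2507.17834, 2025.

Immorlica, N., Sankararaman, K. A., Schapire, R., and Slivkins, A. Adversarial bandits with knapsacks. *FOCS*, 2019.

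Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

Kesselheim, T. and Singla, S. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.

Sarkar, D. and Sinha, A. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

Sivakumar, V., Zuo, S., and Banerjee, A. Smoothed adversarial linear contextual bandits with knapsacks. *ICML*, 2022.

Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

Tropp, J. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01, 2011.

## A. Concentration and Estimation Bounds

Appendices A and C analyze Algorithm 2 without the safety rule. We show that on a good event no consumption exceeds $B/2$. On that event, the runs with and without the rule coincide.

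We choose $C_0$ large and then $C_1$ large, which forces $T$ to be large. Constants in $O(\cdot)$ depend on neither. In sums over rounds, $b_t,\tilde r_t,\tilde c_t$ are evaluated at the played context, and are zero for the no-op arm.

**Confidence bounds.** We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). Suppose the parameter has Euclidean norm at most 1, outcomes lie in $[0,1]$, and $\|\mathbf x\|_2^2\le m$. First, with probability $1-\delta$, the ridge estimate has $V_t$-norm error at most $\frac12\sqrt{m\ln((1+Tm)/\delta)}+1$ for all $t\le T$. Second,
$$\sum_{t\le n}\min\{1,\|\mathbf x_t(a_t)\|^2_{V_t^{-1}}\}\le2m\ln(1+n).$$

Apply the first result to all $d+1$ regressions with $\delta=T^{-3}$. Since $\|\boldsymbol\theta_t\|_1=2$, with probability at least $1-2T^{-2}$,

$$|\hat r_t-r|\le b_t\quad\text{and}\quad|\hat c_t-c_t|\le2b_t\quad\text{for all rounds and contexts.}\tag{3}$$

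The second result and Cauchy–Schwarz give $\sum_{t\le n}b_t\le5m\sqrt n\ln T$. In particular, $\sum_{t\le T}b_t\le\Delta$.

**Sums over intervals.** Let $\iota=20\ln T$, and let $\xi_t\in[0,1]$ be adapted with conditional means $\bar\xi_t$. Both $e^{\xi_t-2\bar\xi_t}$ and $e^{\bar\xi_t/2-\xi_t}$ have conditional expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-2T^{-8}$, every interval $I$ satisfies

$$\sum_I\xi_t\le2\sum_I\bar\xi_t+\iota,\qquad\sum_I\bar\xi_t\le2\sum_I\xi_t+\iota.\tag{4}$$

The *good event* is that (3) holds, and that (4) holds for the following sequences:

- $\xi_t=\mathbf p_t^\top\mathbf v_t$, with the mean taken after the arm is chosen;
- $\xi_t=Y_t(2^i\Gamma_k)$, for all $k$ and all integers $|i|\le3\log_2T$.

There are $O(\ln^2T)$ distinct sequences, so the good event has probability at least $1-1/T$. These sequences cover all prices used below. Indeed, $\hat z\le T$, $z_0\ge1/T$, and an epoch can complete only if $z\le\alpha T/B\le T$. We assume the good event from now on.

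**Optimistic values.** By (3),

$$r\le\tilde r_t\le r+2b_t,\qquad\tilde c_t\le c_t\le\tilde c_t+8b_t,\qquad Y_t(z)\le\tilde Y_t(z).\tag{5}$$

Moreover, for $z\ge1$ and any $Z>0$,

$$\tilde Y_t(z)\le Y_t(z/4)+\tilde Y_t(Z).\tag{6}$$

To see this, consider any arm. If $\tilde c_t=0$, its optimistic surplus does not depend on the price, so it is at most $\tilde Y_t(Z)$. Otherwise $\tilde c_t\ge4b_t$ and $c_t\le\tilde c_t+4b_t\le2\tilde c_t$. Then
$$\tilde r_t-z\tilde c_t\le r+\tilde c_t/2-z\tilde c_t\le r-zc_t/4.$$

**Budget conditions.** Since $\alpha\le2C_0\ln T$, the first assumption of Theorem 1 gives

$$\iota\le\Delta\le B/(24\alpha).\tag{7}$$

If $\sigma^{-2}<\ln T$, then $m<\ln T$ and $T_0\ge B/(2000\ln T)$. The second assumption then gives $B\sqrt{T_0}\ge70mT\ln T$. Hence

$$B_0\ge10\sum_{t\le T_0}\max_ab_t(\mathbf x_t(a))+\iota\qquad\text{if }\sigma^{-2}<\ln T.\tag{8}$$

## B. Perturbation and Surplus Bounds

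*Proof of Lemma 1.* Let $N_\nu=\int_0^1e^{-(x-\nu)^2/2\sigma^2}dx$. This function is symmetric about $1/2$, increasing on $[0,1/2]$, and has derivative at most 1. Also $N_0\ge\sigma\int_0^2e^{-y^2/2}dy\ge\sigma$. Therefore
$$\sigma\le N_0\le N_\nu\le N_0e^{\nu/\sigma}.$$
Part (a) follows, using $(\ln f_\nu)'=(\nu-x)/\sigma^2$.

The ratio $f_\nu/f_0$ is nondecreasing in $x$, which gives stochastic dominance. It is also at least $e^{-\nu^2/2\sigma^2-\nu/\sigma}$. Multiply over coordinates and use $\|\boldsymbol\nu\|_2\le1$ and $\|\boldsymbol\nu\|_1\le\sqrt m\le1/\sigma$ to get (b).

For (c), each coordinate is below $\sigma/4$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ such coordinates carry at most half the weight of $\mathbf u$. ∎

Below we write $c_t(\mathbf x)=\mathbf u^\top\mathbf x$, where $\mathbf u=W\boldsymbol\theta_t$ satisfies $\mathbf w/d\le\mathbf u\le2\mathbf w$.

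*Proof of Lemma 2.* The lower bound follows from Lemma 1(b) for arm 1 and from $\mathbf u\le2\mathbf w$.

For the upper bound, split $\boldsymbol\mu-z\mathbf w/d=\boldsymbol\phi-\boldsymbol\psi$ into nonnegative vectors with disjoint supports. The expected surplus of one arm is at most

$$\mathbb E_{\mathcal D_{\boldsymbol\nu}}(\|\boldsymbol\phi\|_1-\boldsymbol\psi^\top\mathbf x)_+\le\mathbb E_{\mathcal D_{\mathbf 0}}(\|\boldsymbol\phi\|_1-\boldsymbol\psi^\top\mathbf x)_+\le2\,\mathbb E_{\mathcal D_{\mathbf 0}}\Big(\frac8\sigma\boldsymbol\phi^\top\mathbf x-\boldsymbol\psi^\top\mathbf x\Big)_+.$$

The first step is stochastic dominance. The second uses Lemma 1(c) and the independence of $\boldsymbol\phi^\top\mathbf x$ and $\boldsymbol\psi^\top\mathbf x$. Since $\frac8\sigma\boldsymbol\phi-\boldsymbol\psi\le\frac8\sigma\boldsymbol\mu-\frac zd\mathbf w$, the last expression is at most $\frac{16}\sigma h(\frac{\sigma z}{8d})$. Sum over the arms. ∎

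*Proof of Lemma 3.* Let $k=k(z)$. We may assume $k\ge1$. The inequality $P\zeta_k\le z$ gives

$$\max\{\mu_i,\rho_k\}\le\rho_{i-1}\le zw_i/P\qquad(i\le k).\tag{9}$$

(a) Let $A=\{\mathbf x\in[0,1]^m:(\boldsymbol\mu-2z\mathbf w)^\top\mathbf x>0\}$. On $A$, (9) gives $\sum_{i\le k}zw_ix_i\le\rho_k$, and hence $x_i\le1/P$ for $i\le k$.

Let $D$ double the first $k$ coordinates. It maps $A$ into the cube with Jacobian $2^k$. By Lemma 1(a), it reduces the density by a factor of at most $e^{k/(P\sigma^2)}\le(4/3)^k$. Also $(\boldsymbol\mu-z\mathbf w)^\top D\mathbf x\ge(\boldsymbol\mu-2z\mathbf w)^\top\mathbf x$. A change of variables gives $h(z)\ge(3/2)^kh(2z)$.

(b) Regularity implies $w_i\le\rho_k/(Pz)$ for $i>k$. Indeed, if $\zeta_{k+1}$ is finite, it exceeds $\zeta_k$ and so equals $\rho_k/w_{k+1}$. If it is infinite, these weights vanish. As $m\le\sigma^{-2}$,

$$\Gamma z\sum_{i>k}u_i\le2\alpha m\rho_k/P\le\sigma\rho_k/32.\tag{10}$$

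Fix an arm, and let $S(Z)=\boldsymbol\mu^\top\mathbf x-Z\mathbf u^\top\mathbf x$. The variables
$$\chi=\sum_{i\le k}u_ix_i,\qquad\eta=\sum_{i>k}\mu_ix_i\le\rho_k$$
are independent. Let $F$ be the distribution function of $\chi$. By (9), $\mu_i\le zu_i/8$ for $i\le k$, so $S(z/4)\le\eta-z\chi/8$. Thus for $y>0$,

$$\Pr[S(z/4)>y]\le\mathbb E\,g(\eta),\qquad g(\eta):=\mathbb 1\{\eta>y\}F(8\eta/z).\tag{11}$$

If $\chi\le8\rho_k/z$, then (9) gives $x_i\le8d/P\le\sigma^2$ for $i\le k$. Dividing these coordinates by $32\Gamma$ has Jacobian $(32\Gamma)^{-k}$ and reduces the density by at most $e^k$. Hence
$$F\big(\eta/(4\Gamma z)\big)\ge(87\Gamma)^{-k}F(8\eta/z).$$

By (10), the conditions $\eta\ge\sigma\rho_k/8$ and $\chi\le\eta/(4\Gamma z)$ together imply $S(\Gamma z)\ge\eta/2$. Therefore

$$\Pr[S(\Gamma z)>y/2]\ge(87\Gamma)^{-k}\,\mathbb E\big[g(\eta)\mathbb 1\{\eta\ge\sigma\rho_k/8\}\big].$$

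Both factors in the expectation are nondecreasing in $\eta$, so they are nonnegatively correlated. Lemma 1(c) and (11) now give
$$\Pr[S(\Gamma z)>y/2]\ge q\Pr[S(z/4)>y],\qquad q=\tfrac12(87\Gamma)^{-k}.$$

The arms are independent. For probabilities $\pi_a$, concavity in $q$ gives $1-\prod_a(1-q\pi_a)\ge q\big(1-\prod_a(1-\pi_a)\big)$. So the same tail inequality holds with $Y_t$ in place of $S$. Integrating over $y$ yields
$$\bar Y_t(\Gamma z)\ge\tfrac q2\bar Y_t(z/4)\ge(400\Gamma)^{-k}\bar Y_t(z/4).\qquad∎$$

## C. Analysis of `DescendLinCBwK`

### C.1. A Single Epoch

Put $\Gamma(z)=\Gamma_{k(z)}$ if $z\ge1$ is regular, and $\Gamma(z)=1$ otherwise. Every quota satisfies $Q=zB/\alpha\ge\Delta\ge\iota$, by the choice of $z_0$ and (7).

**Lemma 5.** *In an epoch with base price $z$:*

*(a) $\sum_t\tilde Y_t(z)\le2zB$;*

*(b) $\sum_t\tilde c_t\le2B/(\alpha\Gamma(z))$.*

*Proof.* (a) Fewer than $\ln\alpha$ stages have $\Gamma_k>1$, and each contributes at most $2^{-k}zB+1$. In a stage with $\Gamma_k=1$, the surplus $\tilde Y_t(z)$ is at most the increase in $R$, and $R\le Q+1$. The total is at most $zB+\ln\alpha+Q+1\le2zB$.

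(b) It suffices to show that every price charged is at least $\Gamma(z)z$. Each played arm then has $\tilde c_t\le\tilde r_t/(\Gamma(z)z)$, and $\sum_t\tilde r_t\le2Q$.

So let $z\ge1$ be regular, let $k=k(z)$, and assume $\Gamma_k>1$. Suppose some round is spent in stage $k+1$. Then stage $k$ occupied an interval $I$ and ended with $R<Q$, so
$$\sum_IY_t(\Gamma_kz)\le\sum_I\tilde Y_t(\Gamma_kz)<Q.$$
By (6), two applications of (4), and Lemma 3(b),

$$2^{-k}\alpha Q\le\sum_I\tilde Y_t(z)\le Q+\iota+2(400\Gamma_k)^k(2Q+\iota)\le8(400\Gamma_k)^kQ.$$

This gives $\alpha\le(6400\Gamma_k)^k=0.64^k\alpha$, a contradiction. ∎

### C.2. The Range of Base Prices

**Lemma 6.** *If $z_0>2\alpha\Delta/B$, the first epoch completes.*

*Proof.* We first show that $\bar Y_t(z_0)\ge20z_0B/T$ for every $t$.

Suppose $z_0\le\sigma^2/500$. Lemma 1(c) and $\|\boldsymbol\mu\|_1\ge\sigma$ give $\bar Y_t(z_0)\ge\sigma^2/16-2z_0\ge20z_0$, as required.

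Otherwise $\sigma^2/500<z_0\le2\hat z/P$. So $\hat z\ge2$, and $\hat z$ passed the test. No price passes when $M\ge T^2$, so $\sigma^{-2}<\ln T$ and (8) applies. By (5),
$$\tilde Y_t(\hat z)\le Y_t(\hat z)+10\hat z\max_ab_t(\mathbf x_t(a)).$$
Together with (4) and (8), this gives $2\sum_{t\le T_0}\bar Y_t(\hat z)\ge(M-1)\hat zB_0$. Some round therefore has $\bar Y_t(\hat z)\ge M\hat zB/(4T)$. Since $2z_0\le\sigma\hat z/(8d)$, the two halves of Lemma 2 show that every round has

$$\bar Y_t(z_0)\ge\frac1Mh\Big(\frac{\sigma\hat z}{8d}\Big)\ge\frac{\sigma\hat zB}{64KT}\ge\frac{20z_0B}T.$$

In both cases, (4), (5) and $T_0\le T/2$ give
$$\sum_{t>T_0}\tilde Y_t(z_0)\ge(10z_0B-\iota)/2>2z_0B.$$
By Lemma 5(a), the first epoch cannot contain all these rounds. ∎

If some epoch completes, let $z^\dagger$ be the base price of the last one that does. Call a power of two $z$ *central* if $4\hat z\le z\le z^\dagger/(2P)$.

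**Lemma 7.** *Every central $z$ has $k(z)\le s$, and*
$$\sum_{z\ \mathrm{central}}k(z)=O\big(\min\{\ln T,\sigma^{-2}\}+\ln P\big).$$

*Proof.* Assume a central price exists, so that $z^\dagger\ge\hat z\ge1$. Every arm played in the epoch with base price $z^\dagger$ has $\tilde r_t\ge z^\dagger\tilde c_t$. By (5),
$$Y_t(z^\dagger/2)\ge\tilde r_t/2-6z^\dagger b_t.$$
Summing over the epoch and using (7) gives $\sum_tY_t(z^\dagger/2)\ge z^\dagger B/(4\alpha)$. By (4), some round has $\bar Y_t(z^\dagger/2)\ge z^\dagger B/(16\alpha T)$. Lemma 2 and the size of $P$ then give

$$h(z^\dagger/P)\ge z^\dagger B/(PT).\tag{12}$$

In particular, $h(z)>0$ for central $z$. By (9), this excludes $k(z)=m$. Also $k(z)$ is at most the number of nonzero rows of $W$. Hence $k(z)\le s$.

Iterating Lemma 3(a) over the central prices gives

$$(3/2)^{\sum k(z)}\le h(4\hat z)/h(z^\dagger/P).\tag{13}$$

Since $h\le1$, the right side is at most $PT$. If $\sigma^{-2}<\ln T$, we also use the fact that $2\hat z$ failed the test. Lemma 2, (4), (5) and (8) give
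$$T_0h(4\hat z)/M\le\sum_{t\le T_0}\bar Y_t(2\hat z)\le4M\hat zB_0+\iota\le5M\hat zB_0.$$
With (12), this bounds the right side of (13) by $5M^2P$. Take logarithms. ∎

**Lemma 8.** *Summed over the base prices of all epochs, $\sum_z1/\Gamma(z)=O(\Psi\ln C_0)$.*

*Proof.* There are $O(\ln T)$ epochs. If $\Lambda>T$, then $\Psi\ge\ell_+=\ln T$ and we are done. If no epoch completes, there is only one epoch. So assume that $\Lambda\le T$ and that $z^\dagger$ is defined.

Since $\Psi\le2H_+\le4\Lambda^2$, we have $\ln P=O(\ell_+\ln C_0)$. By Lemma 7,
$$\Sigma:=\sum_{z\ \rm central}k(z)=O(H_+\ln C_0).$$
We divide the epochs into three groups.

*Noncentral epochs.* All base prices lie in $[\hat z/P,2z^\dagger]$, so there are $O(\ln P)$ of these.

*Central irregular epochs.* If $k(z)=0$, then $4\le z<P\zeta_1\le P^2$, because $w_1\ge\sigma/m$. If $k(z)=k\ge1$, then $\zeta_{k+1}/P<z<P\zeta_{k+1}$. Each value of $k(z)$ thus accounts for $O(\ln P)$ epochs, and their number is $O(s\ln P)$.

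For any integer $k^*\ge1$, at most $\Sigma/k^*$ central prices have $k(z)\ge k^*$. So their number is also $O(k^*\ln P)+\Sigma/k^*$. Taking $k^*=\lceil\sqrt{H_+/\ell_+}\rceil$ and using the better bound gives $O\big(\min\{s\ell_+,\sqrt{H_+\ell_+}\}\ln C_0\big)$.

*Central regular epochs.* For $1\le k\le s$, definition (1) gives $\Psi^{1+1/k}\ge H_+/k$. Hence
$$1/\Gamma_k\le10^4\Psi^{-1/k}\le10^4k\Psi/H_+.$$
These epochs contribute at most $10^4\Psi\Sigma/H_+=O(\Psi\ln C_0)$. ∎

### C.3. Proof of Theorem 1

**Consumption.** Let $\Phi_t=\sum_je^{\epsilon U_{t,j}}$. Since $\epsilon\le1$,
$$\ln\Phi_{t+1}-\ln\Phi_t\le2\epsilon\,\mathbf p_t^\top\mathbf v_t.$$
The conditional mean of $\mathbf p_t^\top\mathbf v_t$ is at most $c_t$. So by (4), (5) and (7), every interval $I$ after the warm start satisfies

$$\sum_I\mathbf p_t^\top\mathbf v_t\le2\sum_I\tilde c_t+16\Delta+\iota\le2\sum_I\tilde c_t+B/\alpha.\tag{14}$$

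Apply this to all rounds after the warm start. By Lemma 5(b),

$$\max_jU_{T+1,j}\le\frac{\ln\Phi_{T+1}}\epsilon\le\frac{10B\ln d}\alpha+2T_0+\frac{2B}\alpha+\frac{8B}\alpha\sum_z\frac1{\Gamma(z)}.$$

By Lemma 8 and $\ln d\le\Psi$, this is at most $B/500+O(B\ln C_0/C_0)$. For large $C_0$ it is at most $B/2$, so the safety rule is never triggered.

**Reward.** By (14) and Lemma 5(b), $\ln\Phi_t$ grows by at most $2\epsilon\cdot5B/\alpha=1$ within an epoch. Let $\mathbf p^{(z)}$ be the weight vector in the last round of the epoch with base price $z$. Consumptions only increase, so $\mathbf p_t\le e\,\mathbf p^{(z)}$ throughout that epoch. Let $z_{\max}$ be the last base price, and define

$$\boldsymbol\lambda=\sum_zz\big(e\,\mathbf p^{(z)}+\mathbf 1/d\big).$$

Then $\|\boldsymbol\lambda\|_1\le8z_{\max}$, and $\boldsymbol\lambda\ge z\boldsymbol\theta_t$ in every round of the epoch with base price $z$. Weak duality, (5), Lemma 5(a) and $T_0\le z_0B$ give

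$$\mathrm{OPT}\le B\|\boldsymbol\lambda\|_1+\sum_t\max_a\big((\boldsymbol\mu-W\boldsymbol\lambda)^\top\mathbf x_t(a)\big)_+\le8z_{\max}B+T_0+\sum_z2zB\le13z_{\max}B.$$

If some epoch completes, then $z^\dagger\ge z_{\max}/2$. By (5),

$$\mathrm{REW}\ge\frac{z_{\max}B}{2\alpha}-2\Delta\ge\frac{\mathrm{OPT}}{26\alpha}-2\Delta.\tag{15}$$

Otherwise Lemma 6 gives $z_{\max}=z_0\le2\alpha\Delta/B$. Then $\mathrm{OPT}/(26\alpha)\le\Delta$, and the claim follows from $\mathrm{REW}\ge0$. ∎

### C.4. Proof of Corollary 1

We use the following case of Tropp (2011, Theorem 3.1). Suppose adapted positive semidefinite $m\times m$ matrices have norm at most $L$, and their conditional means sum to at least $\lambda I$. Then their sum is at least $\lambda I/2$ with probability at least $1-me^{-\lambda/(8L)}$.

A density bounded by $1/\sigma$ has variance at least $\sigma^2/12$. The result therefore applies to the warm start matrices $\mathbf x\mathbf x^\top$ with $L=m$ and $\lambda=\sigma^2T_0/12$. The assumption and $B\le T$ give $\sigma^{-2}\le T^{1/6}$ and $\lambda/L=\Omega(\sqrt T)$. So with probability at least $1-1/T$, we have $V_{T_0+1}\succeq\sigma^2T_0I/24$. Then (3) holds for the frozen estimates with width $\bar b$.

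Now $\Delta=T\bar b=O(T\sigma^{-4}\sqrt{\ln T/B})$, so $\alpha\Delta\le\sigma^2B/10^4$ for large $C_2$. As $\Delta\ge\sqrt T$, (7) holds. Inequality (8) holds because $10T_0\bar b=10B_0\Delta/B\le B_0/2$ and $\iota\le B_0/2$.

The proof of Theorem 1 used the estimates only through (3), (7), (8) and $\sum_tb_t\le\Delta$, so it applies. Finally, $z_0\ge\sigma^2/1000\ge10\alpha\Delta/B$. The first epoch therefore completes, and (15) gives $\mathrm{REW}\ge z_{\max}B/(4\alpha)\ge\mathrm{OPT}/(52\alpha)$. ∎

## D. Proofs of the Lower Bounds

*Proof of Lemma 4.* In instance $i\in[n]$, arm 1 goes through phases $1,\dots,i$ and is idle afterwards. Phase $j$ has base context $\boldsymbol\nu_j$ and length $T_j$. All other arms are always idle.

By (ii) and Chebyshev's inequality, with probability at least $1/2$, phase $i$ contains at least $z_iB/8$ contexts with $r\ge1/2$ and $c\le5/z_i$. Taking a total mass $z_iB/8$ of them is feasible. Hence $\mathbb E\,\mathrm{OPT}_i\ge z_iB/32$.

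Let $\beta_j$ be the algorithm's expected consumption on arm 1 during phase $j$. It is the same in all instances $i\ge j$, and $\sum_j\beta_j\le B$. For every $Z>0$, we have $r\le Zc+\mathbb 1\{c<1/Z\}$. Use this with $Z=z_1$ for idle arms, and with $Z=\Gamma z_j$ for arm 1 in phase $j$. By (i) and (iii),

$$\frac{z_iB}{32\alpha'}\le\mathbb E\,\mathrm{REW}_i+B\le3z_1B+\Gamma\sum_{j\le i}z_j\Big(\beta_j+\frac{2B}n\Big).$$

Divide by $z_iB$ and sum over $i$. Since $\sum_{i\ge j}z_j/z_i\le2$, we get $n/(32\alpha')\le6+6\Gamma\le12\Gamma$. ∎

*Proof of Theorem 2.* We may assume that $H$ exceeds a large absolute constant, since otherwise $\alpha'\ge1$ suffices. Then $T$ is large and $\sigma$ is small.

**Step 1: the first term of (1), when $\sigma\ge T^{-1/100}$.** Terms with $k>\ln H$ are at most $H/\ln H$, while the term with $k=\lfloor\ln H\rfloor$ is at least $H/(e\ln H)$. So it suffices to treat $k\le\min\{s,\ln H\}$.

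Take $\boldsymbol\mu=\mathbf e_{k+1}$, $\mathbf w=\frac1k\sum_{i\le k}\mathbf e_i$, and $\boldsymbol\nu_j=\mathbf e_{k+1}$ for all $j$. Put $\kappa=f_0(0)k/(k!)^{1/k}\ge1/(2\sigma)$.

For $\tau\le\sigma/k$, the event $c\le\tau$ is a simplex of volume $(k\tau)^k/k!$ in the first $k$ coordinates. On this simplex, their joint density lies between $e^{-1/2}f_0(0)^k$ and $f_0(0)^k$. Also $f_1(x)=f_0(1-x)\le f_0(0)e^{-1/(8\sigma^2)}$ for $x\le1/2$. Hence

$$\tfrac12(\kappa\tau)^k\le\Pr\nolimits_j[c\le\tau]\le(\kappa\tau)^k,\qquad\Pr\nolimits_{\rm idle}[c\le\tau]\le e^{-1/(8\sigma^2)}(\kappa\tau)^k.\tag{16}$$

Define $z_1$ by $Bz_1^{k+1}/\kappa^k=Te^{-H/40}$, and set

$$n=\Big\lfloor\frac H{40(k+1)}\Big\rfloor,\qquad T_j=\big\lceil Bz_j^{k+1}/\kappa^k\big\rceil,\qquad\Gamma=n^{1/(k+1)}.$$

Since $B\le T^{0.9}$ and $k\le\ln\ln T$,
$$(\sigma z_1)^{k+1}\ge\sigma2^{-k}T^{3/40}\ge k^{k+1}.$$
So (16) applies to every $\tau\le1/z_1$. The phases fit in the horizon, because $\sum_jT_j\le2^{(k+1)n}Te^{-H/40}\le T$. We check the conditions of Lemma 4.

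- For (i), the left side is at most $Ke^{-1/(8\sigma^2)+H/40}z_1B\le z_1B$.
- For (ii), use (16) and the independent event $x_{k+1}\ge1/2$, which has probability at least $1/2$.
- For (iii), the left side is at most $2z_jB\Gamma^{-k}=2\Gamma z_jB/n$.

Thus $\alpha'=\Omega(n^{k/(k+1)})=\Omega\big((H/k)^{k/(k+1)}\big)$.

**Step 2: the second term of (1), when $\sigma^{-2}\ge50\ln T$.** Here $H=\ln T$ and $\ell$ is large. Put

$$q=\lfloor\ell/100\rfloor,\qquad k=\min\big\{s,\lfloor\sqrt{H/(100q)}\rfloor\big\},\qquad n=kq.$$

Then $k\ge1$, $n\le H$, and $n=\Omega(\min\{s\ell,\sqrt{H\ell}\})$. Take $\boldsymbol\mu=\mathbf e_{k+1}$ and $\mathbf w=\sum_{i\le k}2^{-qi}\mathbf e_i$, whose $\ell_1$ norm lies in $[\sigma,1]$. Let $z_j=2^{q+j}$ and $\Gamma=2$.

Write $j=(i-1)q+g$ with $i\in[k]$ and $g\in[q]$, and let
$$\boldsymbol\nu_j=2^{-g}\mathbf e_i+\tfrac12\mathbf e_{k+1}.$$
Then $w_i2^{-g}=1/z_j$. In phase $j$, the cost has three independent parts.

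*Earlier features.* Let $E_j$ be the event $\sum_{i'<i}w_{i'}x_{i'}\le1/z_j$. It holds if each of these coordinates is at most $1/z_j$. Since $f_0$ is decreasing, $\Pr_j[E_j]\ge z_j^{-k}$.

*Feature $i$.* By Lemma 1(a) and $4^{-q}\ge\sigma$,

$$\Pr\nolimits_j\big[|x_i-2^{-g}|\ge2^{-g-1}\big]\le\sigma^{-1}e^{-1/(8\sigma)}\le\sigma^2\le\min\{1/2,1/n\}.\tag{17}$$

*Later features.* Together they cost at most $2\cdot2^{-q(i+1)}\le2/z_j$.

Set $T_j=\lceil z_jB/\Pr_j[E_j]\rceil$. Then
$$\sum_jT_j\le4Bz_n^{k+1}\le4B\,2^{4k^2q}\le4BT^{0.04}\le T.$$
We check the conditions of Lemma 4.

- For (i), $c<1/z_1$ requires $x_1<1/2$. For an idle arm this has probability at most $\sigma^{-1}e^{-1/(8\sigma^2)}$. Since $KT\le e^{0.12/\sigma^2}$, the left side of (i) is at most 1.
- For (ii), the events $E_j$, $x_i\le2^{1-g}$ and $x_{k+1}\ge1/2$ hold together with probability at least $\Pr_j[E_j]/4$. They imply $r\ge1/2$ and $c\le5/z_j$.
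- For (iii), $c<1/(2z_j)$ requires both $E_j$ and $x_i<2^{-g-1}$. By (17), the left side of (iii) is at most $2z_jB/n$.

Thus $\alpha'=\Omega(n)$.

**Step 3: the remaining ranges.** If both steps apply, we are done.

If $\sigma<T^{-1/100}$, Step 2 applies and $\ell=\Omega(H)$. The second term of (1) then dominates the first, up to a constant.

If $\sigma^{-2}<50\ln T$, Step 1 applies and $\ell=O(\ln H)$. The second term is then $O(\ln H)=O(H^{1/2})$ when $s=1$, and $O(\sqrt{H\ln H})=O(H^{2/3})$ when $s\ge2$. In both cases the first term dominates it, up to a constant. ∎
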